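# Exact Tensor Completion via Norms that Do Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact tensor completion we see $m$ random entries of a low rank $n\times n\times n$ tensor, without noise, and want all the others. The standard method is to minimize a norm subject to the observations. Sum-of-squares norms need about $n^{3/2}$ observations, and Barak and Moitra gave evidence that in the presence of noise no efficiently computable norm does better. We ask what efficiently computable norms can do without noise, and answer this for rank $r$ tensors with random $\pm1$ factors.

We construct a polynomial time computable relaxation of the tensor nuclear norm that succeeds with $O(2^r n\log n)$ observations for every $r\le\frac12\log_2 n$. Assuming that noisy 3-XOR is hard, the exponential dependence on the rank is necessary: every efficiently computable convex regularizer needs $\Omega(\min(2^rn,\,n^{3/2-\epsilon}))$ observations. For generic coefficients, giving up either convexity or efficiency brings the number down to $n\operatorname{polylog}n$.

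## 1 Introduction

Matrix completion can be solved by a very simple rule: among all matrices that agree with the observations, output the one of least nuclear norm [CR]. The norm is chosen before any data arrive, and the unknown matrix is the exact minimizer. The same recipe works for many linear inverse problems [CRPW].

For tensors the natural norms are hard to compute, although they have good statistical guarantees [YZ, GPY]. Barak and Moitra [BM] replaced them by sum-of-squares relaxations and obtained approximate completion from roughly $n^{3/2}$ noisy entries. Potechin and Steurer [PS] obtained exact completion from $\widetilde O(rn^{3/2})$ entries for orthogonal factors, and Kivva and Potechin [KP] handled random factors. Barak and Moitra also showed that an efficient norm with small Rademacher complexity at $n^{3/2-\epsilon}$ samples would strongly refute random 3-XOR at that density.

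That argument leaves the noiseless case open. Noiseless 3-XOR is easy, and rank one tensors can be completed from nearly linearly many entries by solving linear systems [SZ]; see also [GL]. These algorithms are not convex programs, and a recent account [LMSZ] describes their techniques as confined to rank one. Sum-of-squares cannot imitate them [G, Sch], and there are strong 3-XOR lower bounds for general linear and semidefinite formulations [LRS, BCR, KL]. But a norm can be easy to compute without having a small semidefinite description. This suggests a question that, as far as we know, has not been considered.

> *How many noiseless observations does the best polynomial time computable norm need?*

The answer turns out to depend exponentially on the rank.

### 1.1 Our Results

We work with tensors
$$T=\sum_{\ell=1}^r\sigma_\ell\; a_\ell\otimes b_\ell\otimes c_\ell ,\tag{1}$$
where $\sigma_\ell>0$ and the factors are independent and uniform in $\{\pm1\}^n$. Put $r^*=\sum_\ell\sigma_\ell$. We call a rank one sign tensor an *atom*, and write $\|\cdot\|_{\mathcal A}$ for the norm whose unit ball is the convex hull of the atoms. This is the tensor nuclear norm of [BM] with incoherence $C=1$.

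The locations $\Omega$ are $m$ independent uniform entries. Logarithms are base two, and "with high probability" means with probability $1-o(1)$ over the factors and $\Omega$. For a convex function $R$, the program we study is
$$\min R(X)\quad\text{s.t.}\quad X_e=T_e\ \text{ for all } e\in\Omega.\tag{2}$$

**Theorem 1.1 (Upper bound).** *There is a polynomial time computable norm with $\|X\|_\infty\le\|X\|_{\mathcal G}\le\|X\|_{\mathcal A}$ and the following property. If $r\le\frac12\log n$ and $m\ge10\cdot2^rn\log n$, then with high probability every $X$ with $\|X\|_{\mathcal G}\le r^*$ satisfies*
$$\|X-T\|_\infty\le3\sum_{e\in\Omega}|X_e-T_e|.\tag{3}$$
*In particular, $T$ is the unique solution of (2) for $R=\|\cdot\|_{\mathcal G}$.*

The norm depends only on $n$. At constant rank it needs $O(n\log n)$ observations, which is the order required just to see every slice. Inequality (3) also shows that it tolerates inverse polynomial noise and numerical error.

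One might hope to improve $2^r$ to a polynomial. Our second theorem rules this out. Call a convex function $R:\mathbb R^{n\times n\times n}\to\mathbb R$ *efficient* if $R(X)$ can be computed to within $2^{-k}$ in time polynomial in $n$, $k$ and the bit length of $X$. Polynomial advice is allowed, so $R$ may know $m$, $r$ and the coefficients.

**Theorem 1.2 (Lower bound).** *Assume that noisy 3-XOR is hard (Conjecture 2.2). Fix $\epsilon,D>0$ and put $\tau=2^{-n^D}$. Let $2\le r\le\log^Dn$, let the $\sigma_\ell\in[1,2]$ be rationals of polynomial bit length, and let $R$ be any efficient convex function. If*
$$m\le\min\left(2^rn/50,\ n^{3/2-\epsilon}\right),$$
*then with high probability (2) has a feasible point $X$ with $R(X)\le R(T)+\tau$ and $\|X-T\|_\infty\ge1/r$.*

Thus $T$ is either not a minimizer, or is tied with a distant point to exponential precision. Some slack $\tau$ is unavoidable, because $2^{-2^n}\|\cdot\|_{\mathcal A}$ is formally efficient. For $r\le(\frac12-\epsilon)\log n$, the two theorems match up to a factor $O(\log n)$.

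Neither convexity nor efficiency alone is responsible for the lower bound.

**Theorem 1.3.** *Let $r\le\frac12\log n$.*

*(a) If the coefficients have distinct subset sums, a polynomial time algorithm recovers $T$ with high probability from $O(n\log n)$ observations.*

*(b) For $R=\|\cdot\|_{\mathcal A}$, some $m=O(r^2n\log n)$ makes $T$ the unique solution of (2) with high probability.*

At $r=\lfloor\frac12\log n\rfloor$, therefore, an efficient algorithm and an inefficient norm each succeed with $\widetilde O(n)$ observations. Every efficient convex regularizer needs $n^{3/2-o(1)}$.

### 1.2 Our approach

Both bounds are governed by the entries at which all $r$ terms of (1) have the same sign. These make up about a $2^{1-r}$ fraction of the tensor, and each imposes a noiseless linear equation over $\mathbb F_2$ on every term.

Our norm reads a tensor as a list of probabilities that equations are violated. Every inconsistent system should have total violation at least one. We impose this only for inconsistent systems *of full rank*, because the greedy algorithm can check that family of constraints [E]. We then branch on $O(\log n)$ variables, which is enough to bring the observed system up to full rank. Related uses of elimination appear in coding theory, in most-reliable-basis decoding [FL] and in cut generation for LP decoding [ZS].

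For the lower bound, suppose an efficient convex set contains an atom but is far from a noisy copy of it. The separating hyperplane must put weight on the corrupted entries, so it locates errors in a noisy 3-XOR instance. If that is hard, the set is close to most noisy copies. A Sauer–Shelah argument then lets us change the signs of any one term of $T$ freely on a random sample. Wherever two terms disagree, the entry can now move both up and down. Only the entries where all terms agree remain rigid, and we need about $n$ of them.

### 1.3 Convexity vs. Sample Complexity

Tradeoffs between running time and data are often studied through hierarchies of convex relaxations [CJ, BM]. Lower bounds usually concern either a particular family of relaxations or, through a reduction, all efficient algorithms, as in [BBTV] for noisy tensor completion. Theorem 1.2 covers every efficient convex regularizer, on a problem that is itself easy.

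Its scope is exact recovery by program (2), with $R$ fixed before $\Omega$ is drawn. It does not address approximate recovery or post-processing of a minimizer. We also leave open whether Theorem 1.1 extends to general real factors.

### Organization

Section 2 translates the problem into linear algebra over $\mathbb F_2$ and states our hardness assumption. Section 3 constructs the norm. Section 4 shows that random observations supply enough equations, and proves Theorems 1.1 and 1.3(a). Section 5 proves Theorem 1.2. Appendix A proves Theorem 1.3(b).

## 2 Tensor Completion and Linear Equations

### 2.1 Unanimous Entries

There are $3n$ *indices*, $n$ in each mode. For an entry $e=(i,j,k)$, let $\chi_e\in\mathbb F_2^{3n}$ be the indicator of its three indices. The atoms are the tensors
$$A(x)_e=(-1)^{\chi_e\cdot x},\qquad x\in\mathbb F_2^{3n}.$$
So $T=\sum_\ell\sigma_\ell A_\ell$, where $A_\ell=A(x_\ell)$ and the $x_\ell$ are independent and uniform.

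**Definition 2.1.** The *pattern* of an entry $e$ is $((A_1)_e,\dots,(A_r)_e)$. The entry is *unanimous* if these signs are all equal, that is, if $|T_e|=r^*$. We write $F$ for the unanimous observations in $\Omega$.

Entries with linearly independent vectors $\chi_e$ have independent uniform patterns. In particular, each is unanimous independently with probability $f_0=2^{1-r}$.

### 2.2 Distinguishing and Finding Errors

A 3-XOR instance consists of independent uniform entries $e_t$ with labels $b_t\in\mathbb F_2$. In a *null* instance the labels are independent and uniform. In a *planted* instance with noise $\eta$, we have $b_t=\chi_{e_t}\cdot x+\nu_t$. Here $x$ is uniform and the $\nu_t$ are independent bits of mean $\eta$.

**Conjecture 2.2.** *For all constants $\epsilon,D>0$, no family of polynomial size circuits distinguishes null instances from planted instances with $n^{3/2-\epsilon}$ equations and noise $\eta=\log^{-D}n$, with advantage $1/2$ for infinitely many $n$.*

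This is the distinguishing problem of [BM] with three separate factors and inverse polylogarithmic noise. Assumptions of this kind are standard in cryptography, often with much smaller noise [Al, ABW].

The conjecture also excludes advantage $\eta$. To see this, split an instance with $n^{3/2-\epsilon/2}$ equations into $O(\eta^{-2})$ batches. In each batch add $\chi_e\cdot x'$ to the labels, for a fresh uniform $x'$. The batches are now independent instances, so we can estimate a circuit's acceptance probability to within $\eta/4$.

We use the conjecture only through the following consequence.

**Lemma 2.3.** *Assume Conjecture 2.2, and let $\eta=\log^{-D}n$ and $\rho=2\eta(1-\eta)$. Suppose a randomized polynomial size circuit receives a planted instance with noise $\rho$ and at most $n^{3/2-\epsilon}$ equations, and outputs at most one position. For large $n$, it outputs a position $t$ with $\nu_t=1$ with probability at most $4\eta$.*

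*Proof.* Call this probability $q$. Given an instance that is null or planted with noise $\eta$, flip each label independently with probability $\eta$. Run the circuit, and accept if it outputs a position that we flipped.

In the null case the new labels are independent of our flips, so we accept with probability at most $\eta$. In the planted case the new instance has noise $\rho$. Conditioned on that instance and its secret, each error is one of our flips with probability $1/2$, so we accept with probability at least $q/2$. Hence $q/2-\eta\le\eta$. ∎

## 3 Using Matroids to Build a Norm

### 3.1 The Elimination Norm

An *equation* is a pair $(e,s)$ with $s\in\mathbb F_2$, standing for $\chi_e\cdot x=s$. Its vector is $(\chi_e,s)\in\mathbb F_2^{3n+1}$. A tensor $X$ assigns it the cost
$$c_X(e,s)=\tfrac12\left(1-(-1)^sX_e\right).$$
If $X=A(x)$, the cost is $1$ when $x$ violates the equation and $0$ otherwise.

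Let $\kappa=\lceil\log n\rceil$. Let $J$ consist of the first $\kappa$ indices of mode one and the first index of mode two. An assignment $u\in\mathbb F_2^J$ gives the *pins* $x_w=u_w$ for $w\in J$, which we also regard as vectors in $\mathbb F_2^{3n+1}$. A set of equations is *$u$-spanning* if, together with these pins, it spans $\mathbb F_2^{3n+1}$.

**Definition 3.1 (Elimination norm).** Let $P_u$ be the set of $X$ with $\|X\|_\infty\le1$ such that
$$\sum_{(e,s)\in B}c_X(e,s)\ge1\quad\text{for every $u$-spanning set }B.$$
Then $\|\cdot\|_{\mathcal G}$ is the norm with unit ball $\mathcal G=\operatorname{conv}\bigcup_uP_u$.

**Lemma 3.2.** *This defines a norm, and $\|X\|_\infty\le\|X\|_{\mathcal G}\le\|X\|_{\mathcal A}$. Both the norm and the solution of (2) can be computed in polynomial time.*

*Proof.* Consider the linear automorphism of $\mathbb F_2^{3n+1}$ that adds all the mode three coordinates to the last coordinate. It fixes the pins and exchanges $(e,0)$ with $(e,1)$. Hence $P_u=-P_u$.

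A $u$-spanning set has at least $3n-\kappa\ge2n$ equations. So $P_u$ contains every $X$ with $\|X\|_\infty\le1-1/n$, and $\mathcal G$ is a symmetric convex body inside the unit cube.

A $u$-spanning set and its pins imply $0=1$. Therefore any $x$ that extends $u$ violates an equation of the set, and $A(x)\in P_u$. Thus $\mathcal G$ contains every atom.

To separate over $P_u$, first check the cube constraints. The costs are then nonnegative, so a cheapest $u$-spanning set is a minimum weight basis of the equations modulo the pins. The greedy algorithm finds one. Separation and linear optimization are polynomially equivalent for rational polyhedra of polynomial facet complexity [GLS, Theorem 6.4.9]. There are at most $4n$ choices of $u$, so we can optimize, and hence separate, over $\mathcal G$. Computing the norm and solving (2) are linear programs over the cone $\{(X,t):t\ge0,\ X\in t\mathcal G\}$. ∎

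The proof shows that $\|\cdot\|_{\mathcal G}$ is within a factor $1+O(1/n)$ of $\|\cdot\|_\infty$. Its Rademacher complexity is therefore $1-o(1)$ in our range, which is consistent with the barrier in [BM].

### 3.2 Elimination inside $\mathcal G$

Let $V=\{x:\chi_e\cdot x=0\text{ for all }e\in F\}$.

**Lemma 3.3.** *Suppose that*

1. *every pattern occurs in $\Omega$;*
2. *for each $x\in V$, the value $\chi_e\cdot x$ depends only on the pattern of $e$;*
3. *the only $x\in V$ that vanishes on $J$ is zero.*

*Then (3) holds for every $X$ with $\|X\|_{\mathcal G}\le r^*$.*

*Proof.* Scale so that $r^*=1$, and write $X=\sum_up_uX^u$ as a convex combination with $X^u\in P_u$. Each $e\in F$ gives an equation $(e,s)$ with $(-1)^s=T_e$. Call this set of equations $B$, and note that $x_1$ satisfies it. Its cost under $X^u$ is $\delta_u/2$, where
$$\delta_u=\sum_{e\in F}(1-T_eX^u_e),\qquad\delta:=\sum_up_u\delta_u=\sum_{e\in F}|X_e-T_e|.$$

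By condition 3, the left-hand sides of $B$ and the pins span $\mathbb F_2^{3n}$. There are two cases for each $u$.

If $B$ is inconsistent with the pins, then $B$ is $u$-spanning and $\delta_u\ge2$. Put $A^u=0$.

Otherwise there is a unique solution $x^u$, and we put $A^u=A(x^u)$. For any entry $e$, adding the equation at $e$ that $x^u$ violates makes $B$ a $u$-spanning set. So $\delta_u/2+(1+A^u_eX^u_e)/2\ge1$, which says that $|X^u_e-A^u_e|\le\delta_u$. Also $x^u+x_1\in V$, so by condition 2 the value $A^u_e$ depends only on the pattern of $e$.

In both cases $\|X^u-A^u\|_\infty\le\delta_u$. Averaging over $u$, we find that $X$ is entrywise within $\delta$ of a tensor whose entries depend only on their patterns. Given $e$, choose $e'\in\Omega$ with the same pattern. Then $T_e=T_{e'}$, and so
$$|X_e-T_e|\le2\delta+|X_{e'}-T_{e'}|.\qquad∎$$

## 4 Spanning Bounds

Throughout this section $2^r\le\sqrt n$. By the Chernoff bound, with high probability each value of $((x_1)_w,\dots,(x_r)_w)$ is taken by $(1\pm o(1))n/2^r$ indices $w$ in each mode. We assume this from now on. In particular, each pattern occupies a $(1\pm o(1))2^{-r}$ fraction of the entries.

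Define the *type* of an index $w$ to be
$$g_w=\big((x_\ell+x_1)_w\big)_{\ell=2}^r\in G=\mathbb F_2^{r-1}.$$
An entry $(i,j,k)$ is unanimous exactly when $g_i+g_j+g_k=0$.

**Lemma 4.1.** *If $m\ge10\cdot2^rn\log n$, then with high probability the span of $\{\chi_e:e\in F\}$ contains $\chi_e$ for every unanimous entry $e$.*

The proof is a self-correction argument in the style of linearity testing [BLR].

*Proof.* Let $\mu$ be the distribution that picks three uniform types summing to zero, and then a uniform index of each type. Under $\mu$, any two of the three indices are independent. Let $\mu_w$ be $\mu$ conditioned on containing the index $w$.

Since $2^{-r}\mu(e)\le n^{-3}$ for all $e$, we may regard each observation as a draw from $\mu$ with probability $2^{-r}$. With high probability we obtain at least $6n\log n$ independent draws.

Let $U$ be the span of the first $t=\lceil n\log n\rceil$ draws. Among $t+1$ draws, at most $3n$ lie outside the span of the others. By symmetry, the expected $\mu$-measure of the entries outside $U$ is at most $3n/(t+1)$. With high probability this measure is at most $1/1000$.

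Call $w$ *good* if the $\mu_w$-measure of the entries outside $U$ is at most $1/100$. By Markov's inequality, the index that $\mu$ picks in any given mode is good with probability at least $9/10$. So for every $w$, a draw contains $w$ along with two good indices with probability at least $1/(2n)$. At least $4n\log n$ draws remain, so with high probability every $w$ has such a draw. Let $U'$ be the span of all the draws.

Now fix any unanimous entry $(i,j,k)$. Pick independent uniform $g,h\in G$. Then pick uniform indices $i',j',k'$ of types $g,h,g+h$, and $i'',j'',k''$ of types $g_j+g+h,\ g_k+g,\ g_i+h$. The five entries
$$(i',j',k'),\quad(i'',j'',k''),\quad(i,j',k''),\quad(i'',j,k'),\quad(i',j'',k)$$
have laws $\mu,\mu,\mu_i,\mu_j,\mu_k$ respectively, and their vectors sum to $\chi_{(i,j,k)}$.

Apply this identity first to a drawn entry that contains $w$ along with two good indices. It shows that a sample from $\mu_w$ is outside $U'$ with probability at most $2/1000+2/100<1/10$. This holds for every $w$. Now apply the identity to an arbitrary unanimous entry. With probability at least $1-2/1000-3/10>0$, all five summands are in $U'$. So the entry is in $U'$ too. ∎

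### Proofs of Theorem 1.1 and Theorem 1.3(a)

*Proof of Theorem 1.1.* We verify the conditions of Lemma 3.3. Condition 1 holds with high probability as soon as $m\ge n$.

By Lemma 4.1, any $x\in V$ is orthogonal to all unanimous entries. Two indices of the same mode and type complete the same pairs to unanimous entries, so $x$ is equal on them. Thus the three parts of $x$ are functions $\alpha,\beta,\gamma$ on $G$ with $\alpha(g)+\beta(h)=\gamma(g+h)$.

Put $\lambda=\gamma+\gamma(0)$. Setting $h=0$ or $g=0$ gives $\alpha=\lambda+\alpha(0)$ and $\beta=\lambda+\beta(0)$, and it follows that $\lambda$ is linear. For every entry $e=(i,j,k)$ we get $\chi_e\cdot x=\lambda(g_i+g_j+g_k)$. The pattern of $e$ determines $g_i+g_j+g_k$, which proves condition 2.

There are fewer than $2^r$ nonzero affine functions on $G$. Each vanishes on the types of the first $\kappa$ indices with probability at most $2^{-\kappa}$, so with high probability none does. If $x\in V$ vanishes on $J$, then $\alpha=0$ and hence $\lambda=0$. The pin in mode two gives $\beta=0$, and then $\gamma=0$. This is condition 3.

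Finally, $\|T\|_{\mathcal G}\le r^*$, so (3) forces every solution of (2) to equal $T$. ∎

*Proof of Theorem 1.3(a).* Take $m\ge20n\log n$. With high probability every pattern is observed. The largest observed value is then $r^*$, and the numbers $(r^*-T_e)/2$ for $e\in\Omega$ are exactly the subset sums of the coefficients.

Recover the coefficients in increasing order. The next one is always the smallest of these numbers that is not a subset sum of those already found. Each observation now determines its pattern.

For each $\ell$, solve $A(x)_e=(A_\ell)_e$ for $e\in\Omega$ by Gaussian elimination. By the case $r=1$ of Lemma 4.1, the observed vectors $\chi_e$ span all the others. So every solution has $A(x)=A_\ell$. ∎

## 5 Lower Bounds for All Efficient Convex Functions

We now assume the hypotheses of Theorem 1.2, and without loss of generality $\epsilon<1$. We will study the compact convex set
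$$\mathcal B=\{X:\ R(X)\le R(T)+\tau,\ \ X_e=T_e\text{ for }e\in F,\ \ \|X\|_\infty\le2r+1\}.$$
Our goal is to show that the remaining observations do not isolate $T$ within $\mathcal B$.

### 5.1 Shattering

A set $\mathcal Z\subseteq\{0,1\}^M$ *shatters* $S\subseteq[M]$ if its projection to $S$ is all of $\{0,1\}^S$. Let $\operatorname{sh}(\mathcal Z)$ be the family of shattered sets, and identify sets with their indicators. We need a biased version of Pajor's form [Paj] of the Sauer–Shelah lemma.

**Lemma 5.1.** *If $\pi$ is the product of Bernoulli measures of mean $\rho\le1/2$, then $\pi(\operatorname{sh}(\mathcal Z))\ge\pi(\mathcal Z)$.*

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Let $\mathcal Z_0,\mathcal Z_1$ be the two sections along the last coordinate. If $\mathcal Z_0\cup\mathcal Z_1$ shatters $S$, then so does $\mathcal Z$. If $\mathcal Z_0\cap\mathcal Z_1$ shatters $S$, then $\mathcal Z$ shatters $S\cup\{M\}$. Hence
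$$\pi(\operatorname{sh}(\mathcal Z))\ge(1-\rho)\,\pi(\mathcal Z_0\cup\mathcal Z_1)+\rho\,\pi(\mathcal Z_0\cap\mathcal Z_1)=\pi(\mathcal Z)+(1-2\rho)\,\pi(\mathcal Z_1\setminus\mathcal Z_0).\qquad∎$$

### 5.2 The Unanimous Observations

Let $I\subseteq[m]$ be the positions of the unanimous observations, so that $F=(e_t)_{t\in I}$. Join two observations if they share an index. Call $F$ *scattered* if its vectors $\chi_{e_t}$ are linearly independent and each of its connected components has fewer than $\kappa$ observations.

**Claim 5.2.** *With high probability $F$ is scattered.*

*Proof.* If $t$ observations have vectors that sum to zero, then in each mode their indices can be matched in equal pairs. This has probability at most $(t/n)^{3t/2}$. Since $\sum_{t=2}^\kappa(m(t/n)^{3/2})^t=o(1)$, with high probability every set of at most $\kappa$ observations is linearly independent.

A given set of $\kappa$ observations is connected with probability at most $\kappa^{\kappa-2}(3/n)^{\kappa-1}$, by a union bound over spanning trees. As $mf_0\le n/25$, the expected number of such sets that are connected, linearly independent and entirely unanimous is at most
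$$\binom m\kappa\kappa^{\kappa-2}(3/n)^{\kappa-1}f_0^\kappa\le n\,(3\mathrm e/25)^\kappa=o(1).$$
So all components of $F$ are small and linearly independent. Different components have disjoint supports, which gives the claim. ∎

Our reduction must choose $F$ before it chooses $T$. Let $\mathbb P$ be the true law of $(x_1,\dots,x_r,I,F)$. Define a second law $\mathbb Q$ as follows. Put each position of $[m]$ in $I$ independently with probability $f_0$, and draw the entries of $F$ independently and uniformly. Then draw $x_1,\dots,x_r$ uniformly subject to $x_\ell+x_1\in V$ for all $\ell$.

**Claim 5.3.** *There is an event of $\mathbb P$-probability $1-o(1)$ on which $F$ is scattered, at most $2/3$ of the entries of $T$ are unanimous, and $\mathbb P\le2\mathbb Q$ pointwise.*

*Proof.* Let $f$ be the fraction of unanimous entries. Patterns of distinct entries are pairwise independent, so Chebyshev's inequality gives $|f-f_0|\le n^{-3/2+\epsilon/2}$ with high probability. Recall that $f_0\le1/2$.

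A fixed scattered $F$ is entirely unanimous with probability exactly $f_0^{|I|}$. On such outcomes the ratio of the two laws is therefore
$$\frac{\mathbb P}{\mathbb Q}=\left(\frac{1-f}{1-f_0}\right)^{m-|I|}\le\exp(2m|f-f_0|)\le2.\qquad∎$$

### 5.3 From Separating Hyperplanes to Errors

For a sequence of entries $(e_t)$ and signs $(z_t)$, put
$$y^\ell_t(z)=T_{e_t}+\sigma_\ell\,(z_t-1)\,(A_\ell)_{e_t}.$$
These are the values of $T$ after its $\ell$th term has been multiplied by $z$.

**Definition 5.4.** The sequence is *$\ell$-free* if for every $z$ there is an $X\in\mathcal B$ with $|X_{e_t}-y_t^\ell(z)|\le1/r$ for all $t$.

Set $\eta=\log^{-(3D+2)}n$, $\rho=2\eta(1-\eta)$ and $M=\lceil n^{3/2-\epsilon/2}\rceil$. Let $S$ be a sequence of $\operatorname{Bin}(M,\rho)$ independent uniform entries, independent of everything else.

**Lemma 5.5.** *Under $\mathbb Q$, for large $n$ and every $\ell$, the probability that $F$ is scattered and $S$ is not $\ell$-free is at most $97\sqrt{r\kappa\eta}$.*

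*Proof.* For each $n$, fix the worst $\ell$. We describe an algorithm that looks for an error in a planted instance with $m+M$ equations, secret $x$ and noise $\rho$. Write $N$ for the last $M$ positions.

**Building a tensor.** Choose $I\subseteq[m]$ as in $\mathbb Q$, and let $F$ be the entries of the instance at these positions. Stop if $F$ is not scattered. All events below are intersected with the event that it is. Sample $x_1,\dots,x_r$ as in $\mathbb Q$, without looking at the labels. This determines $T$ and $\mathcal B$.

**Adjusting the labels.** By linear independence, there is a linear map $L:\mathbb F_2^I\to\mathbb F_2^{3n}$ with $\chi_{e_t}\cdot L\zeta=\zeta_t$ for all $t\in I$. Construct it separately on each component of $F$, using only that component's indices. For $t\in N$ put
$$z_t=(-1)^{\,b_t+\chi_{e_t}\cdot Lb_I}.$$
For the analysis, let $v=x+L\big((\chi_{e_t}\cdot x)_{t\in I}\big)$. This is a linear projection of $x$ onto $V$. So given $F$, it is uniform on $V$ and independent of $x_1,\dots,x_r$. Moreover
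$$z_t=A(v)_{e_t}\,(-1)^{\,\nu_t+\chi_{e_t}\cdot L\nu_I}.\tag{4}$$
Let $\Gamma(t)$ consist of $t$ and the positions in the components of $F$ that meet $e_t$. Then $|\Gamma(t)|\le3\kappa$, and $z_t=A(v)_{e_t}$ unless $\Gamma(t)$ contains an error.

**Separating.** Let $y=y^\ell(z)$. By the minimax theorem,
$$d:=\min_{X\in\mathcal B}\max_{t\in N}|y_t-X_{e_t}|=\max_{\|Y\|_1\le1}\ \min_{X\in\mathcal B}\ \sum_{t\in N}Y_t(y_t-X_{e_t}).$$
Compute a $Y$ with $\|Y\|_1\le1$ that attains this maximum to within $1/(2r)$.

This takes polynomial time. An efficiently evaluable convex function can be approximately minimized over a convex body, given a weak membership oracle and inner and outer balls of polynomial bit length [GLS, Theorem 4.3.13]. The values of $R$ at $T$ and at its unit coordinate perturbations are at most $2^{\operatorname{poly}(n)}$ in magnitude. By convexity, $\mathcal B$ therefore contains a ball of radius $2^{-\operatorname{poly}(n)}$ around $T$ within the subspace $X_F=T_F$. Evaluating $R$ gives weak membership, since a point that slightly violates the bound on $R$ enters $\mathcal B$ after a small step towards $T$. We apply the cited theorem to the inner minimum and then to the outer maximum.

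**Guessing an error.** Pick $t\in N$ with probability $|Y_t|$ and output a uniform member of $\Gamma(t)$. With the remaining probability, output nothing. Lemma 2.3 gives
$$\mathbb E\sum_{t\in N}|Y_t|\,\mathbf 1[z_t\ne A(v)_{e_t}]\le12\kappa\eta.\tag{5}$$

We now turn (5) into freeness. Let $T'$ be $T$ with $x_\ell$ replaced by $x_\ell+v$, and let $\mathcal E$ be the event $R(T')\le R(T)$. On $\mathcal E$ we have $T'\in\mathcal B$. Also $|y_t-T'_{e_t}|\le4\cdot\mathbf 1[z_t\ne A(v)_{e_t}]$. So if $\mathcal E$ holds and $d>1/r$, the sum in (5) exceeds $1/(8r)$. By Markov's inequality,
$$\Pr[\mathcal E\text{ and }d>1/r]\le96r\kappa\eta.$$

Realize $S$ by keeping each position of $N$ independently with probability $\rho$. Condition on all the entries and on $I,x_1,\dots,x_r,x,\nu_I$. This determines $\mathcal E$. Let $\mathcal Z$ be the set of values of $\nu_N$ for which $d\le1/r$. By (4), if $\mathcal Z$ shatters the kept positions then $S$ is $\ell$-free. Lemma 5.1 now gives
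$$\Pr[\mathcal E\text{ and $S$ is not $\ell$-free}]\le96r\kappa\eta.\tag{6}$$

It remains to remove $\mathcal E$. Given $F$ and $x_1,\dots,x_r$, the two events in (6) are independent, because one depends only on $v$ and the other only on $S$. Let $p$ be the conditional probability of $\mathcal E$.

Given $F$ and the other $r-1$ vectors, $x_\ell$ and $x_\ell+v$ are independent and uniform on the same coset of $V$. So $p$ is the distribution function of $R(T)$ under this conditioning, evaluated at $R(T)$. Hence $\Pr[p<s]\le s$ for all $s$. The probability in the lemma is therefore at most $s+96r\kappa\eta/s$. Take $s=\sqrt{r\kappa\eta}$. ∎

Freeness is only an approximate property. Away from the unanimous entries, convexity turns it into an exact one.

**Lemma 5.6.** *Suppose $(e_t)$ is $\ell$-free for every $\ell$ and contains no unanimous entry. Then for every $w$ with $\|w\|_\infty\le1/r$, some $X\in\mathcal B$ has $X_{e_t}=T_{e_t}+w_t$ for all $t$.*

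*Proof.* If not, there is a $Y$ with $\|Y\|_1=1$ such that, for all $X\in\mathcal B$,
$$\sum_tY_t(X_{e_t}-T_{e_t})<\sum_tY_tw_t\le1/r.$$
Whenever $Y_t\ne0$, some term has $(A_\ell)_{e_t}=-\operatorname{sign}(Y_t)$. So for one value of $\ell$, the positions where this happens carry at least $1/r$ of the weight of $Y$. Put $z_t=-1$ at these positions and $z_t=1$ elsewhere. The point $X$ provided by $\ell$-freeness makes the left-hand side at least $2\sigma_\ell/r-1/r\ge1/r$, a contradiction. ∎

### Proof of Theorem 1.2

We have $r\sqrt{r\kappa\eta}=o(1)$. By Lemma 5.5 and Claim 5.3, with high probability under $\mathbb P$ the sequence $S$ is $\ell$-free for every $\ell$. Since $\rho M/(m+1)\to\infty$, with high probability it also has at least $m+1$ members that are not unanimous.

Given $(x_1,\dots,x_r,I,F)$, the other $m-|I|$ observations are independent and uniform among the entries that are not unanimous. We may therefore couple them with the first $m-|I|$ such members of $S$. Apply Lemma 5.6 with $w_t=0$ on these members and $w_t=1/r$ on the next such member. The resulting $X\in\mathcal B$ agrees with $T$ on all of $\Omega$, satisfies $R(X)\le R(T)+\tau$, and has $\|X-T\|_\infty\ge1/r$. ∎

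## Appendix A: Completion with the Nuclear Norm

Here we prove Theorem 1.3(b) by the usual method of dual certificates [CR, YZ]. In this appendix inner products are normalized to be averages, and $\langle\cdot,\cdot\rangle_\Omega$ averages over the observations. Let $\gamma$ be a small absolute constant and $\theta=\gamma/r$.

With high probability, distinct factors in the same mode have inner product at most $\theta$ in magnitude. Hence for every vector $u$,
$$\sum_\ell\langle u,a_\ell\rangle^2\le(1+\gamma)\langle u,u\rangle,\tag{7}$$
and likewise in the other modes.

For an atom $A=a\otimes b\otimes c$ and a given $\ell$, put $d=1-\langle A,A_\ell\rangle$. If $d<1$, we can choose the signs of $a,b,c$ so that each differs from the corresponding factor of $A_\ell$ in at most $dn/2$ places. Thus $A\ne A_\ell$ implies $d\ge2/n$. At most $(n+1)^{3dn/2}$ atoms have a given value of $d$, a bound that is trivial for $d\ge1$.

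The entries of $A_\ell-A$ are bounded by $2$ and have mean square $2d$. By Bernstein's inequality, the estimate
$$\big|\langle A_{\ell'},A_\ell-A\rangle_\Omega-\langle A_{\ell'},A_\ell-A\rangle\big|\le\theta d\tag{8}$$
fails with probability at most $2\exp(-m\theta^2d/7)$. There are at most $n^3$ nonzero values of $d$. So for $m\ge Cr^2n\log n$ with $C$ large, with high probability (8) holds for all $A,\ell,\ell'$.

Taking $A=-A_\ell$ shows that the Gram matrix of the $A_\ell$ on $\Omega$ has off-diagonal entries at most $2\theta$ in magnitude. It is therefore invertible, and there is a tensor $Y=\sum_\ell\alpha_\ell A_\ell$ with $|\alpha_\ell-1|\le3\gamma$ and $\langle Y,A_\ell\rangle_\Omega=1$ for all $\ell$.

**Claim A.1.** *Every other atom $A$ has $\langle Y,A\rangle_\Omega<1$.*

*Proof.* Choose $\ell$ to minimize $d$. By (8), it suffices to show that $\langle Y,A_\ell-A\rangle>2\gamma d$.

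Suppose $d\ge1/400$. By (7) and the AM–GM inequality, $\sum_{\ell'}|\langle A,A_{\ell'}\rangle|^{2/3}\le1+\gamma$. Each $\langle A,A_{\ell'}\rangle$ is at most $399/400$, so
$$\langle Y,A\rangle\le(1+3\gamma)(1+\gamma)(399/400)^{1/3}.$$
Since $\langle Y,A_\ell\rangle\ge1-5\gamma$, this suffices for small $\gamma$.

Suppose $d<1/400$. For $\ell'\ne\ell$, let $w_{\ell'}$ be the largest of $|\langle a-a_\ell,a_{\ell'}\rangle|$ and its analogues in the other two modes. Then $w_{\ell'}\le d$, and (7) gives $\sum w_{\ell'}^2\le12d$. Therefore
$$\sum_{\ell'\ne\ell}|\langle A_{\ell'},A_\ell-A\rangle|\le\sum_{\ell'\ne\ell}3w_{\ell'}(\theta+w_{\ell'})^2\le6d(\gamma^2+12d)\le d/4.$$
So $\langle Y,A_\ell-A\rangle\ge(1-3\gamma)d-(1+3\gamma)d/4>2\gamma d$. ∎

Any solution of (2) can be written as $X=\sum_A\lambda_AA$ with $\lambda_A\ge0$ and $\sum_A\lambda_A\le r^*$. It satisfies $\langle Y,X\rangle_\Omega=\langle Y,T\rangle_\Omega=r^*$. By Claim A.1, only $A_1,\dots,A_r$ can appear in this sum. Their Gram matrix on $\Omega$ is invertible, so $X=T$. ∎
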